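# Collective Stochastic Discrete Choice on Networks: Open-Loop Equilibria of the Scalar Min-LQG Game as Random-Field Ising States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents with identical scalar linear dynamics who steer through noise toward one of finitely many destinations, while trying to stay close to their neighbors in a symmetric network. With all-to-all interactions this is the Min-LQG game of Salhab, Malhamé and Le Ny, whose mean field limit can have several equilibria. We solve the game exactly, for open-loop controls with full information. Every finite network has exactly one Nash equilibrium, and its terminal states follow an explicit continuous-spin random-field Ising law. On a connected infinite network, the equilibrium is unique if and only if the plus and minus states of that model coincide.

We then show that the geometry of the network governs multiplicity. Suppose that the initial states are independent and have a Gaussian component, however small. On planar networks of bounded degree, whatever the strength of the social effect, the equilibrium is approximately local on average, the split of the population obeys a law of large numbers, and no small committed minority can tip it. On $\mathbb Z^2$, with translation-invariant data and finite-range interactions, the equilibrium is unique for all parameter values. On $\mathbb Z^d$ with $d\ge3$, the symmetric binary game has several equilibria when the social weight is small and the noise and initial dispersion are smaller still. So does the game on $\mathbb Z^2$, in the same regime, if all agents start midway between the destinations.

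## I. Introduction

Voters settling on a candidate, and robots settling on a site, often do so gradually and with an eye on their peers. Two questions then matter to a planner. Do the data of the problem determine how the population will split? Can an individual work out what to do from what happens nearby?

In static and myopic models, these questions have long been studied with statistical mechanics. Föllmer [1] postulates that preferences form a Gibbs field, and Blume [2] obtains such fields from myopic logit revision. Brock and Durlauf [3] analyze a one-shot game with mean field interactions, and [4] studies related games on graphs. The agents of these models do not plan ahead.

Salhab, Malhamé and Le Ny [5] introduced a forward-looking model, the Min-LQG game. It is a linear quadratic Gaussian game whose final cost is the squared distance to the nearest of several destinations. They computed the best response explicitly and identified the mean field equilibria with the fixed points of a finite dimensional map. Their simulations show one fixed point under a weak social effect and three under a strong one. Rezaei Lori and Grover [6] proved that this symmetry breaking occurs in the symmetric model. These results concern approximate equilibria of a population in which everybody reacts to everybody. They leave open what the exact equilibria are, and whether multiplicity survives when agents react only to their neighbors, as dispersed robots and peer groups do.

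For all-to-all interactions, exact open-loop equilibria are known to select minimizers of a potential in a class of linear quadratic games [7] and, for generic initial laws, in smooth submodular games [8]. On sparse networks, Lacker and Soret [9] solve a linear quadratic game on vertex-transitive graphs. The Ising game of [10] has spatial phase transitions, but is played by a continuum of agents. We know of no published result that decides uniqueness for a nonconvex stochastic differential game on a lattice at every strength of interaction.

### A. Methodology and Contributions of This Paper

We take no mean field limit, and we use exact equilibria.

**Definition 1.** An admissible profile of control processes $u$ is a *Nash equilibrium* if $J_i(u_i',u_{-i})\ge J_i(u)$ for every agent $i$ and every admissible $u_i'$.

A sum of $N$ minima over $l$ destinations is one minimum over $l^N$ destination profiles. The whole network therefore faces a single Min-LQG problem, which the logarithmic transformation of [5] solves.

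Section II presents the model, with scalar states, identical dynamics and symmetric weights. Section III solves it on finite networks (Theorem 2). It then shows that two Gibbs states bound *every* equilibrium of an infinite network, including those that use extraneous randomness (Theorem 3). Section IV contains the main results, Theorems 4 and 5. With independent initial states having a Gaussian component, multiplicity cannot occur on the homogeneous planar lattice, but it can in three dimensions. The absence of long-range influence extends, on average, to all planar networks of bounded degree. Section V returns to the game of [5]. Proofs are in the appendices.

Several ideas come from elsewhere.

- The logarithmic transformation was applied to *cooperative* target assignment, with a graphical model in the final cost, in [11]. Diffusions driven by a conditional Ising mean appear in [12]. Our comparison lemma is akin to the componentwise principle used in [8].
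- The role of dimension two was predicted for random-field magnets by Imry and Ma [13] and proved by Aizenman and Wehr [14]. We follow their argument in the monotone form of [15], replacing translation invariance by planar separators and a pigeonhole argument.
- Order in three dimensions is due to Bricmont and Kupiainen [16], and to Külske [17] for a continuous-spin model. We adapt the proof of Ding and Zhuang [18] to the unbounded spins, long-range couplings and correlated fields that the game produces.

### B. Notation

Inequalities between vectors or matrices are entrywise. $\mathbf 1_\Lambda$ is the indicator vector of $\Lambda$, and subscripts $\Lambda,\Lambda^c$ denote blocks. $B_r(i)$ is the ball of radius $r$ around $i$ in the graph distance, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Unless stated otherwise, $K$ denotes a constant that depends on the parameters and on the constants in the assumptions, but not on the network. It may change from line to line, and $K_r$ may also depend on $r$.

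## II. Mathematical Model

The agents form a finite or countable set $V$. The weights satisfy $W_{ij}=W_{ji}\ge0$, $W_{ii}=0$ and $\sum_jW_{ij}\le1$. Two agents are neighbors if $W_{ij}>0$, and each agent has finitely many neighbors. The Laplacian $(Lx)_i=\sum_jW_{ij}(x_i-x_j)$ has its spectrum in $[0,2]$.

Agent $i$ has the dynamics and cost
$$dx_i=(ax_i+u_i)\,dt+\sigma\,dw_i,\qquad x_i(0)=\xi_i,$$
$$J_i=\mathbb E\Big[\int_0^T\Big(\frac{u_i^2}{2}+\frac Q2\sum_jW_{ij}(x_i-x_j)^2\Big)dt+\frac M2\min_{p\in P_i}(x_i(T)-p)^2\Big].$$
Here $a\in\mathbb R$, $Q\ge0$ and $M,\sigma,T>0$. The control gain and control weight of [5] have been scaled to one. The set $P_i$ is a nonempty subset of the destinations $p_1<\dots<p_l$, and $\Delta=p_l-p_1$. An agent is *committed* if $P_i$ is a singleton.

The $w_i$ are independent Brownian motions for a filtration $(\mathcal F_t)$ that satisfies the usual conditions and may carry further randomness. The $\xi_i$ are $\mathcal F_0$-measurable, with $\sup_i\mathbb E\xi_i^2<\infty$. A profile is *admissible* if it is progressively measurable and $\sup_i\mathbb E\int_0^Tu_i^2dt<\infty$. As in [5], deviations are control processes, so the equilibria are open-loop.

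Let $\varphi_i(x)=\max_{p\in P_i}(px-p^2/2)$. The final cost equals $M(x^2/2-\varphi_i(x))$. The *choice* of agent $i$ is the nearest available destination,
$$s_i=\varphi_i'(x_i(T)),$$
where $\varphi_i'$ is the right derivative.

The scalar uniform game of [5] has running cost $\frac Q2(x_i-\bar x)^2$. It is the case $W_{ij}=(N-1)/N^2$ for $i\ne j$, since the two costs then differ by a term that does not involve $x_i$.

## III. The Network "Min-LQG" Problem and the Exact Nash Equilibria

For $\lambda\in[0,2]$, let $\kappa=\sqrt{a^2+Q\lambda}$ and
$$\Phi_\lambda(t)=\Big[\cosh\kappa(T-t)+(M-a)\frac{\sinh\kappa(T-t)}{\kappa}\Big]^{-1},\qquad \Pi_\lambda=a+\frac{\dot\Phi_\lambda}{\Phi_\lambda},$$
$$\Gamma_\lambda=M\Phi_\lambda^2,\qquad C_\lambda=\int_0^T\Gamma_\lambda\,dt=\Big[1+\frac{\kappa\coth\kappa T-a}{M}\Big]^{-1}.$$
These are positive or bounded smooth functions of $\lambda$, defined by continuity at $\kappa=0$. The matrices $\Phi,\Pi,\Gamma,C$ are obtained by substituting $L$ for $\lambda$. We set
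$$\beta=M/\sigma^2,\qquad h=\Phi(0)\xi,\qquad \omega(t)=\sigma\int_0^t\Phi\,dw.$$
The martingale $\omega$ has covariance rate $\Gamma/\beta$. The results of this section are proved in Appendix A.

**Lemma 1.** *The matrices $\Phi,\Phi^{-1},\Pi$ have absolute row sums at most $K$, and $\Phi(t)\ge K^{-1}I$. In every Nash equilibrium, $u=-\Pi x+M\Phi c$, where $c$ and $z=\Phi x$ solve*
$$z(t)=h+\int_0^t\Gamma c\,dr+\omega(t),\qquad c_i(t)=\mathbb E_t\,\varphi_i'(z_i(T)).\tag{1}$$

Thus $c_i(t)$ is the current forecast of the choice $s_i$, and the choices determine the whole equilibrium.

For a finite set $\Lambda$ and $y\in\mathbb R^\Lambda$, define the probability measure
$$\mu_\Lambda^y(dx)\ \propto\ \exp\Big(\beta\sum_{i\in\Lambda}\varphi_i(x_i)\Big)\,\mathcal N\big(y,\,C_{\Lambda\Lambda}/\beta\big)(dx).\tag{2}$$

**Theorem 2.** *Suppose that all agents outside a finite set $\Lambda$ are committed. Then there is exactly one Nash equilibrium. Given $\mathcal F_0$, the law of $x_\Lambda(T)$ is $\mu_\Lambda^y$ with $y=h_\Lambda+C_{\Lambda\Lambda^c}s_{\Lambda^c}$.*

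*In particular, every finite network has exactly one Nash equilibrium. Given $\mathcal F_0$, its terminal state has a density proportional to*
$$\exp\Big(-\frac1{\sigma^2}\Big[\frac12x'(\kappa\coth\kappa T-a)x-x'\frac{\kappa}{\sinh\kappa T}\,\xi+\frac M2\sum_i\min_{p\in P_i}(x_i-p)^2\Big]\Big),\tag{3}$$
*where now $\kappa^2=a^2I+QL$.*

**Remark 1.** The partial fraction expansion of $\kappa\coth\kappa T$ writes it as a multiple of the identity minus a positive combination of resolvents of $L$. Its off-diagonal entries are therefore nonpositive. So (3) is a ferromagnet with multi-well spins, at temperature $\sigma^2$, in a field generated by the initial states. For destinations $\pm1$ and $M\to\infty$, it converges to a random-field Ising model on $\{\pm1\}^V$.

For any network and any finite $\Lambda$, let $s^{\Lambda,+}$ be the equilibrium choices when all agents outside $\Lambda$ are committed to $p_l$. Define $s^{\Lambda,-}$ in the same way with $p_1$. The *influence at distance $r$* on agent $i$ is
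$$\gamma_i(r)=\mathbb E\big[s_i^{B_r(i),+}-s_i^{B_r(i),-}\big].$$
By Theorem 2, it can be computed from the Gibbs measures (2) alone.

**Theorem 3.** *The following statements hold.*

1. *Let $\Lambda$ be finite. Every Nash equilibrium satisfies $s^{\Lambda,-}\le s\le s^{\Lambda,+}$ almost surely. This remains true if the sets $P_j$, $j\notin\Lambda$, are changed arbitrarily.*
2. *As $\Lambda\uparrow V$, the choices $s^{\Lambda,\pm}$ converge monotonically to the choices $s^\pm$ of two Nash equilibria. These are functions of $(\xi,w)$.*
3. *On a connected network, the Nash equilibrium is unique if and only if $\gamma_i(r)\to0$ as $r\to\infty$ for every $i$.*

The laws of $s^\pm$ given $\xi$ are the plus and minus states of the spin system.

## IV. The Geometry of the Network and the Number of Equilibria

**Assumption 1.** $\xi_i=\eta_i+\nu\zeta_i$ with $\nu>0$. The variables $\eta_i,\zeta_i$, $i\in V$, are all independent, the $\zeta_i$ are standard normal, and $\mathbb E\eta_i^2\le K_0$.

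The $\eta_i$ may be deterministic, and $\nu$ may be arbitrarily small.

**Definition 2.** A network of $N$ agents is *of planar type*, with constants $D$ and $K_0$, if its degrees are at most $D$ and the following holds for every $n\ge1$. The agents can be partitioned into connected sets of size at most $n$, with at most $K_0N/\sqrt n$ edges between different sets.

Lipton and Tarjan [19] show that deleting $O(N/\sqrt n)$ vertices from a planar graph leaves components of size at most $n$. Hence every planar network of degree at most $D$ is of planar type, with $K_0=O(D)$.

**Theorem 4.** *Fix any values of $a,Q,M,\sigma,T,p_1,\dots,p_l,\nu,D,K_0$, and let $\varepsilon>0$. There are $\rho$, $N_0$ and $\delta>0$ such that, under Assumption 1, the Nash equilibrium of every network of planar type has the following properties.*

1. *Distant agents have little influence: $\frac1N\sum_i\gamma_i(\rho)\le\varepsilon$.*
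2. *The equilibrium is almost local. There are controls $\tilde u_i$, using only the initial states and past noises in $B_\rho(i)$, with $\frac1N\sum_i\mathbb E\int_0^T(u_i-\tilde u_i)^2dt\le\varepsilon$.*
3. *The split is predictable. If $N\ge N_0$, the fraction of agents choosing any given destination has variance at most $\varepsilon$.*
4. *No small minority can tip it. Changing the sets $P_j$ of at most $\delta N$ agents changes the choices of at most $\varepsilon N$ agents in expectation.*

There is no smallness condition on the social weight $Q$ or on the horizon. The reason is a balance between two forces. The outside world acts on a group of $n$ agents through a boundary of size $O(\sqrt n)$. The chance fluctuations of the group's own initial states are also of order $\sqrt n$, so the boundary cannot reliably override them. In three dimensions the boundary has size $n^{2/3}$, and it can.

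**Theorem 5.** *Let $V=\mathbb Z^d$, and let all agents have the same destinations.*

1. *Let $d\le2$. Suppose that the network is connected and translation invariant, and that Assumption 1 holds with identically distributed $\eta_i$. Then, for all values of the parameters, there is exactly one Nash equilibrium. The fraction of agents choosing $p_k$ in a growing cube converges almost surely to $\mathbb P(s_0=p_k)$. This number varies continuously under a common shift of the initial states.*
2. *Let $d\ge2$ and $W_{ij}=1/(2d)$ for nearest neighbors. Let the destinations be $\pm1$, and let the $\xi_i$ be independent $\mathcal N(0,\nu^2)$. There is $Q_0=Q_0(d,a,M,T)>0$ such that, for each $Q\in(0,Q_0)$, there are $\sigma_0,\nu_0>0$ with the following property. If $\sigma<\sigma_0$, and either $\nu=0$, or $d\ge3$ and $\nu<\nu_0$, then*
$$\mathbb P(s_i^+=1)=\mathbb P(s_i^-=-1)\ge3/4 .$$
*In particular, there are at least two Nash equilibria.*

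Both hypotheses of the first statement are thus needed: it fails for $d\ge3$, and it fails for $d=2$ without initial dispersion. The proof also gives $\gamma_i(r)\ge1$, for each $r$, on all large enough three-dimensional tori. So Theorem 4 does not extend to them.

Theorem 4 and the first statement of Theorem 5 are proved in Appendix B, and the second statement in Appendix C.

## V. Illustration: All-to-All Interactions

Consider the scalar uniform game of [5], with $Q>0$ and i.i.d. initial states of mean $m$ and finite variance. Let $G$ be standard normal, $\varkappa=C_0-C_1>0$, and
$$F(y)=\beta^{-1}\log\mathbb E\,e^{\beta\varphi(y+\sqrt{C_1/\beta}\,G)},\qquad y_\vartheta=\Phi_1(0)(\xi_1-m)+\Phi_0(0)m+\varkappa\vartheta,$$
$$\mathcal L(\vartheta)=\tfrac12\varkappa\vartheta^2-\mathbb E F(y_\vartheta).$$

**Proposition 6.** *The fixed points of [5] correspond to the critical points of $\mathcal L$, with $\vartheta$ the mean chosen destination. At such a point, a generic agent's expected cost is $M\mathcal L(\vartheta)$ plus a constant. If $\mathcal L$ has a unique global minimizer, then the split in the exact $N$-agent equilibrium converges in probability to the corresponding fixed point.*

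The proof is in Appendix D. The selection of the cheapest fixed point agrees with [7], [8], whose smoothness assumptions exclude the present final cost. When two fixed points exchange rank, the selected split jumps. By Theorem 5, no such jump occurs on the planar lattice under Assumption 1, however long the finite range of interaction.

## VI. Conclusion

The open-loop equilibria of the scalar Min-LQG game are governed, on every symmetric network, by a random-field ferromagnet. With diverse initial states, the multiplicity seen in the mean field model disappears on the planar lattice and can persist in three dimensions. We have not treated closed-loop equilibria, vector states or heterogeneous dynamics. Our proof gives no useful bound on the radius $\rho$ in Theorem 4, and it establishes multiplicity only in the regime stated in Theorem 5.

## Appendix A

### Proof of Lemma 1

The scalar functions solve
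$$\dot\Pi=\Pi^2-2a\Pi-Q\lambda,\quad\Pi(T)=M,\qquad \dot\Phi=(\Pi-a)\Phi,\quad\Phi(T)=1.\tag{4}$$
Consider (4) with $L$ in place of $\lambda$, in the Banach algebra generated by $I$ and $L$ under the maximal absolute row sum norm. For a large constant $k$, the matrix $\Theta=kI-\Pi$ satisfies
$$-\dot\Theta=\Theta^2-2(k-a)\Theta+\big[(k^2-2ak)I-QL\big],\qquad\Theta(T)=(k-M)I\ge0.$$
The bracket is nonnegative. Removing the linear term by an integrating factor and iterating shows that $\Theta\ge0$.

Since $L\mathbf 1=0$, the row sums of $\Theta$ equal $k-\Pi_0(t)$. So the solution is global and bounded. The equation $-\dot\Phi=(a-k+\Theta)\Phi$ gives $\Phi(t)\ge e^{(a-k)(T-t)}I$, and both $\Phi$ and $\Phi^{-1}$ solve linear equations with bounded coefficients. All these matrices are symmetric, hence bounded on $\ell^2$. By uniqueness they agree with the spectral definition.

Let $u$ be a Nash equilibrium. Replace the final cost of agent $i$ by $\frac M2(x_i(T)-s_i)^2$, with the random variable $s_i$ frozen. The new cost dominates $J_i$ and agrees with it at $u_i$. Hence $u_i$ minimizes this convex quadratic cost. With $Y=-u$, the first-order conditions are
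$$Y+\int_0^\cdot(aY+QLx)\,dr\ \text{ is a martingale},\qquad Y(T)=M(x(T)-s).\tag{5}$$
By (4), they hold if and only if $\Phi^{-1}(\Pi x-Y)$ is a martingale with terminal value $Ms$. This means that $u=-\Pi x+M\Phi c$. All sums converge in $L^2$, because the rows are absolutely summable. Finally,
$$d(\Phi x)=\Phi(u+\Pi x)\,dt+d\omega,$$
which gives (1). ∎

Conversely, every solution of (1) defines an admissible profile that satisfies (5).

### A comparison lemma

Fix a finite $\Lambda$ and write $\Gamma_\Lambda=\Gamma_{\Lambda\Lambda}$. This matrix is nonnegative and uniformly positive definite. Let $G_t\sim\mathcal N(0,\beta^{-1}\int_t^T\Gamma_\Lambda)$, and define
$$\Psi_\Lambda(t,y)=\beta^{-1}\log\mathbb E\exp\Big(\beta\sum_{i\in\Lambda}\varphi_i(y_i+G_{t,i})\Big),\qquad v_\Lambda=\nabla\Psi_\Lambda,\qquad H=\nabla^2\Psi_\Lambda.$$
We drop the subscript from $\Psi$ and $v$ when convenient, and write $\varphi'(y)=(\varphi_i'(y_i))_{i\in\Lambda}$. Since $e^{\beta\Psi}$ solves a backward heat equation,
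$$\partial_t\Psi+\tfrac12v'\Gamma_\Lambda v+\tfrac1{2\beta}\operatorname{Tr}(\Gamma_\Lambda H)=0\qquad(t<T).\tag{6}$$

**Lemma 7.**

1. *We have $v\in[p_1,p_l]^\Lambda$ and $0\le H_{ij}\le K_{|\Lambda|}(T-t)^{-1/2}$.*
2. *For $\mathcal F_0$-measurable $y(0)$, the equation*
$$dy=\Gamma_\Lambda v(t,y)\,dt+d\omega_\Lambda\tag{7}$$
*has a unique solution. It satisfies $v(t,y(t))=\mathbb E_t\varphi'(y(T))$. Given $\mathcal F_0$, the law of $y(T)$ is $\mu_\Lambda^{y(0)}$.*
3. *Suppose that $\tilde y(0)=y(0)$ and*
$$d\tilde y=(\Gamma_\Lambda\tilde c-\varrho)\,dt+d\omega_\Lambda,\qquad\tilde c(t)=\mathbb E_t\varphi'(\tilde y(T)),$$
*with $\varrho$ bounded and progressively measurable. If $\varrho\ge0$, then $\tilde y\le y$. If $\varrho\le0$, then $\tilde y\ge y$.*

*Proof.* (1) The vector $v$ is the mean of $\varphi'(y+G_t)$ under the tilted Gaussian law. The matrix $H$ is the covariance, under that law, of $\varphi'(y+G_t)$ and $\operatorname{Cov}(G_t)^{-1}G_t$. After division by its value at $G_t=0$, the tilt lies between $e^{-K_{|\Lambda|}|G_t|}$ and $e^{K_{|\Lambda|}|G_t|}$. This gives the upper bound. It also shows that $v(t,y')\to\varphi'(y)$ as $(t,y')\to(T,y)$, whenever $\varphi'$ is continuous at $y$.

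For the sign, first mollify the $\varphi_i$. Then $H$ is bounded and $H(T)\ge0$. Differentiating (6) twice gives
$$\partial_tH+\mathcal AH+H\Gamma_\Lambda H=0,$$
where $\mathcal A$ is the generator of (7). Let $f(t)$ be the supremum of the negative parts of the entries of $H(t,\cdot)$. Since $\Gamma_\Lambda\ge0$, the entries of $H\Gamma_\Lambda H$ are bounded below by a constant times $-f(t)$. The Feynman–Kac formula and Gronwall's lemma give $f=0$. Thus $v$ is nondecreasing in each variable, and this property survives the removal of the mollification.

(2) The Lipschitz constant of the drift is integrable in time, so (7) has a unique solution. By Girsanov's theorem, this solution is the transform of $y(0)+\omega_\Lambda$ by $e^{\beta\Psi}$, which gives the law of $y(T)$. By the gradient of (6), $v(t,y(t))$ is a bounded martingale. It converges to $\varphi'(y(T))$, because that law has a density.

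(3) Let $\varrho\ge0$ and $e=\tilde c-v(t,\tilde y)$. The drift of $\tilde y$ is bounded, so $\tilde y(T)$ has a density and $e(t)\to0$ as $t\to T$. Itô's formula gives
$$e(t)=\mathbb E_t\int_t^TH(\Gamma_\Lambda e-\varrho)\,dr\le\mathbb E_t\int_t^TH\Gamma_\Lambda e^+dr.$$
Gronwall's lemma, applied to $\operatorname{ess\,sup}\max_ie_i^+(t)$, yields $e\le0$. Hence
$$\frac{d}{dt}(\tilde y-y)\le\Gamma_\Lambda\big(v(t,\tilde y)-v(t,y)\big)\le K_{|\Lambda|}(T-t)^{-1/2}\max_i(\tilde y_i-y_i)^+\,\mathbf 1 .$$
So $\tilde y\le y$. The other case is symmetric. ∎

### Proof of Theorem 2

Put $y=z_\Lambda+\int_t^T\Gamma_{\Lambda\Lambda^c}s_{\Lambda^c}\,dr$. Then (1) becomes the system of Lemma 7(3) with $\varrho=0$. So (1) has exactly one solution, with $c_\Lambda=v(t,y)$, and $x_\Lambda(T)=y(T)$ has the stated law. Formula (3) follows from the expression of $C_\lambda$ and from $\Phi_\lambda(0)/C_\lambda=\kappa/(M\sinh\kappa T)$.

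It remains to show that this solution is an equilibrium. A committed agent has a convex cost, so (5) suffices for it. Let $i\in\Lambda$ change its control by $\tilde u$, which changes its state by $\tilde x$. Let $\mathbf e_i$ be the $i$th basis vector, and put $\chi=\tilde u\,\mathbf e_i+\tilde x\,\Pi\mathbf e_i\in\ell^2$. By (4),
$$\int_0^T|\chi|^2dt=\int_0^T(\tilde u^2+QL_{ii}\tilde x^2)\,dt+M\tilde x(T)^2.$$
By (5), the first-order terms cancel, so $J_i$ increases by
$$\tfrac12\mathbb E\int_0^T|\chi|^2dt-M\,\mathbb E\big[\varphi_i(x_i(T)+\tilde x(T))-\varphi_i(x_i(T))-s_i\tilde x(T)\big].\tag{8}$$

Let $\tilde z=\tilde x\,\Phi\mathbf e_i$. Then $d\tilde z=\Phi\chi\,dt$ and $\tilde z(T)=\tilde x(T)\mathbf e_i$. Extend $c_\Lambda$ and $\tilde v=v(t,y+\tilde z_\Lambda)$ by zero outside $\Lambda$. By (6), the drift of $\Psi(t,y+\tilde z_\Lambda)$ is
$$(\Phi\tilde v)'(M\Phi c_\Lambda+\chi)-\tfrac M2|\Phi\tilde v|^2\le\tfrac1{2M}|M\Phi c_\Lambda+\chi|^2,$$
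with equality when $\tilde u=0$. Subtracting the case $\tilde u=0$ gives
$$\mathbb E\big[\varphi_i(x_i(T)+\tilde x(T))-\varphi_i(x_i(T))\big]\le\mathbb E\int_0^Tc_\Lambda'\,d\tilde z+\frac1{2M}\mathbb E\int_0^T|\chi|^2dt.$$
Since $c$ is a martingale, the first term on the right equals $\mathbb E[s_i\tilde x(T)]$. Hence (8) is nonnegative. ∎

### Proof of Theorem 3

Given an equilibrium, put $\tilde y=z_\Lambda+p_l\int_t^T\Gamma_{\Lambda\Lambda^c}\mathbf 1\,dr$. This process satisfies the equation of Lemma 7(3) with
$$\varrho=\Gamma_{\Lambda\Lambda^c}(p_l\mathbf 1-c_{\Lambda^c})\ge0.$$
Hence $s\le s^{\Lambda,+}$. The lower bound is symmetric. The argument does not involve the sets $P_j$ outside $\Lambda$, so the first statement follows.

In particular, $s^{\Lambda,+}$ decreases in $\Lambda$, to a limit $s^+$. By dominated convergence, the corresponding processes $(z,c)$ converge to a pair that satisfies the first equation of (1), with $c=\mathbb E_ts^+$. Each $z_i(T)$ has a density, because its drift is bounded. Therefore $s_i^+=\varphi_i'(z_i(T))$ almost surely, and (1) and (5) hold. The nonnegativity of (8) passes to the limit, since the bracket is bounded by $K|\tilde x(T)|$. So the limit is a Nash equilibrium. The same holds for $s^-$.

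Every equilibrium has its choices between $s^-$ and $s^+$, and the choices determine it. On a connected network, $\mathbb E[s_i^+-s_i^-]=\lim_r\gamma_i(r)$. This proves the last statement. ∎

## Appendix B

Let $W(\Lambda)=\sum_{i\in\Lambda,\,j\notin\Lambda}W_{ij}$.

**Lemma 8.** *Suppose that Assumption 1 holds and that the degrees are at most $D$. Let $|\Lambda|\le n$ and $r\le r'$, with $\Lambda\subset B_{r'}(i)$ for all $i\in\Lambda$. Then, for every $\tau>0$,*
$$\sum_{i\in\Lambda}\gamma_i(r)\le\frac{K\sqrt n\,W(\Lambda)}{\tau}+\frac{K_r\tau|\Lambda|}{\sqrt n}+e^{\tau^2/(2\nu^2)}\Big(\Delta|\Lambda|\sum_{i\in\Lambda}\big(\gamma_i(r)-\gamma_i(r')\big)\Big)^{1/2}.$$

*Proof.* For a finite set $B$, let $b_B^+=p_lC_{BB^c}\mathbf 1$ and $b_B^-=p_1C_{BB^c}\mathbf 1$. For $i\in B$, let
$$g_i^B(\xi)=v_{B,i}(0,h_B+b_B^+)-v_{B,i}(0,h_B+b_B^-)=\mathbb E_0\big[s_i^{B,+}-s_i^{B,-}\big].$$
Put $\xi^\theta=\xi+\theta\mathbf 1_\Lambda/\sqrt n$ for $0\le\theta\le\tau$. Theorem 3 applies to the initial states $\xi^\theta$. It shows that, almost surely, $g_i^B(\xi^\theta)$ lies in $[0,\Delta]$ and decreases in $B$.

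*Step 1: the boundary has a limited effect.* Let
$$\mathcal T(\xi)=\Psi_\Lambda(0,h_\Lambda+b_\Lambda^+)-\Psi_\Lambda(0,h_\Lambda+b_\Lambda^-).$$
Since $v_\Lambda\in[p_1,p_l]^\Lambda$, the values of $\mathcal T$ lie in an interval of length $\Delta^2\sum_{i\in\Lambda,j\notin\Lambda}C_{ij}$. We have $C\mathbf 1=C_0\mathbf 1$ and $C_0-C_\lambda\le K\lambda$. Therefore
$$\sum_{i\in\Lambda,j\notin\Lambda}C_{ij}=\mathbf 1_\Lambda'(C_0I-C)\mathbf 1_\Lambda\le K\,\mathbf 1_\Lambda'L\mathbf 1_\Lambda=K\,W(\Lambda).$$
On the other hand, by Lemma 1,
$$\frac d{d\theta}\mathcal T(\xi^\theta)=\frac1{\sqrt n}\sum_{i\in\Lambda}(\Phi(0)\mathbf 1_\Lambda)_i\,g_i^\Lambda(\xi^\theta)\ge\frac1{K\sqrt n}\sum_{i\in\Lambda}g_i^\Lambda(\xi^\theta).$$
Integrating in $\theta$ gives
$$\int_0^\tau\sum_{i\in\Lambda}\mathbb E\,g_i^\Lambda(\xi^\theta)\,d\theta\le K\sqrt n\,W(\Lambda).\tag{9}$$

*Step 2: the shift changes the influence little.* Let
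$$X=\sum_{i\in\Lambda}\big(g_i^{B_r(i)}-g_i^{B_{r'}(i)}\big)\in[0,\Delta|\Lambda|].$$
Since $\Lambda\subset B_{r'}(i)$,
$$\sum_{i\in\Lambda}g_i^\Lambda(\xi^\theta)\ge\sum_{i\in\Lambda}g_i^{B_r(i)}(\xi^\theta)-X(\xi^\theta).$$
By Lemma 7(1), $g_i^{B_r(i)}(\xi^\theta)\ge g_i^{B_r(i)}(\xi)-K_r\tau/\sqrt n$.

The shift $\xi^\theta-\xi$ has Euclidean norm at most $\tau$. It can be absorbed into the Gaussian variables $\zeta_i$ by a change of measure whose density has second moment at most $e^{\tau^2/\nu^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb EX(\xi^\theta)\le e^{\tau^2/(2\nu^2)}\big(\Delta|\Lambda|\,\mathbb EX(\xi)\big)^{1/2}.$$
Insert these bounds in (9) and divide by $\tau$. ∎

### Proof of Theorem 4

Each statement persists when $\rho$ increases, so we may choose $\rho$ separately for each.

*Statement 1.* Let $\bar\gamma=\frac1N\sum_i\gamma_i$, a nonincreasing function with values in $[0,\Delta]$. For $n\ge r$, apply Lemma 8 with $r'=n$ to each set of the partition in Definition 2. Summing and using the Cauchy–Schwarz inequality gives
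$$\bar\gamma(r)\le\frac K\tau+\frac{K_r\tau}{\sqrt n}+e^{\tau^2/(2\nu^2)}\big(\Delta(\bar\gamma(r)-\bar\gamma(n))\big)^{1/2}.\tag{10}$$
Choose, in this order and independently of the network:

- $\tau$ such that $K/\tau\le\varepsilon/3$;
- $\delta_1>0$ such that $e^{\tau^2/(2\nu^2)}\sqrt{\Delta\delta_1}\le\varepsilon/3$;
- radii $1=r_0<r_1<\cdots$ such that $K_{r_k}\tau/\sqrt{r_{k+1}}\le\varepsilon/3$.

Let $k_*=\lceil\Delta/\delta_1\rceil+1$. For some $k<k_*$, we have $\bar\gamma(r_k)-\bar\gamma(r_{k+1})\le\delta_1$. Then (10) gives $\bar\gamma(r_{k_*})\le\bar\gamma(r_k)\le\varepsilon$.

*Statement 4.* Suppose that $B_r(i)$ contains no modified agent. By Theorem 3, the old and new choices of $i$ both lie between $s_i^{B_r(i),-}$ and $s_i^{B_r(i),+}$. They therefore differ with probability at most $K\gamma_i(r)$. At most $K_r\delta N$ agents have a modified agent in their ball. Take $r$ large and then $\delta$ small.

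*Statements 2 and 3.* Let $B=B_r(i)$. We have $\mathbb P(s_i\ne s_i^{B,+})\le K\gamma_i(r)$ and $s_i^{B,+}=\varphi_i'(y_i(T))$, where $y$ solves (7) on $B$. By Lemma 7(1) and Gronwall's lemma, $y(T)$ is a $K_r$-Lipschitz function of the input path $h_B+\omega_B(\cdot)$, in the supremum norm. By (2), $y_i(T)$ has a density bounded by $K_r$.

Approximate $\Phi_\lambda(t)$ uniformly on $[0,T]\times[0,2]$ by polynomials of degree $k$, and use them in place of $\Phi$ in $h-\mathbb Eh$ and in $\omega$. The new input depends only on the initial states and noises in $B_{r+k}(i)$. By independence and Doob's inequality, it tends to the old input in $L^2$ as $k\to\infty$, uniformly over networks and agents. Let $\tilde s_i$ be the choice computed from it. Taking $r$ and then $k$ large makes $\frac1N\sum_i\mathbb P(s_i\ne\tilde s_i)$ as small as we wish.

The variables $\tilde s_i$ and $\tilde s_j$ are independent when $i$ and $j$ are at distance greater than $2(r+k)$. Since the degrees are bounded, Statement 3 follows.

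For Statement 2, Lemma 1 gives
$$u(t)=-\Pi\Phi^{-1}\Big(\Phi(0)\xi+\int_0^t\Gamma c\,dt'+\sigma\int_0^t\Phi\,dw\Big)+M\Phi c(t).$$
Replace $c_j(t)$ by $\mathbb E_t\tilde s_j$, which uses only the past data in $B_{r+k}(j)$. Replace each function of $L$ by a uniformly close polynomial. The resulting controls are local and adapted, and their error is small in the norm $(\frac1N\sum_i\mathbb E\int_0^T|\cdot|^2dt)^{1/2}$. ∎

### Proof of Theorem 5, first statement

Here the constants may depend on the weights, which have finite range. By translation invariance, $\gamma_i(r)=\gamma(r)$. Let $\Lambda$ be a cube and $n=|\Lambda|$. Since $d\le2$, we have $W(\Lambda)\le K\sqrt n$. In Lemma 8, let $r'\to\infty$, divide by $n$, and let $n\to\infty$. This gives
$$\gamma(r)\le K/\tau+e^{\tau^2/(2\nu^2)}\big(\Delta(\gamma(r)-\gamma(\infty))\big)^{1/2}.$$
Letting $r\to\infty$ and then $\tau\to\infty$ yields $\gamma(\infty)=0$. Theorem 3 gives uniqueness.

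The choices are a translation-covariant function of the i.i.d. field $(\xi_i,w_i)$, so the ergodic theorem gives the limiting fractions. Finally,
$$\mathbb P(s_0\ge p_k)=\inf_\Lambda\mathbb P(s_0^{\Lambda,+}\ge p_k)=\sup_\Lambda\mathbb P(s_0^{\Lambda,-}\ge p_k).$$
By (2), each finite-volume probability is continuous in the shift. So the left side is both upper and lower semicontinuous. ∎

## Appendix C

We prove the second statement of Theorem 5. In this appendix, the constants $K$ depend only on $d,a,M,T$, and $Q$ is small.

A *contour set* is a finite connected set $A\subset\mathbb Z^d$ that contains $0$ and has a connected complement. Let $|\partial A|$ be its number of boundary edges. For $d\ge2$, there are at most $K^n$ contour sets with $|\partial A|=n$, and each has $|A|\le n^{d/(d-1)}$. We use two published results. In both, the $\zeta_i$ are independent standard normal variables.

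**(F1)** (Fisher, Fröhlich and Spencer [20]; see also [18].) If $d\ge3$, then for all $\tau\ge K$,
$$\mathbb P\Big(\sup_A\frac{|\sum_{i\in A}\zeta_i|}{|\partial A|}>\tau\Big)\le e^{-\tau^2/K},$$
where $A$ runs over the contour sets.

**(F2)** (Talagrand's comparison inequality [21, Sections 8.5–8.6].) Let $\mathcal S$ be a finite subset of a Euclidean space, containing $0$. Suppose that $Z_0=0$ and
$$\mathbb P(|Z_f-Z_{f'}|>\tau)\le2e^{-\tau^2/(b^2|f-f'|^2)}\qquad(f,f'\in\mathcal S,\ \tau>0).$$
Then, for every $\tau>0$, with probability at least $1-2e^{-\tau^2}$,
$$\max_f|Z_f|\le Kb\big(\mathbb E\max_ff'\zeta+\tau\max_f|f|\big).$$

It suffices to show that $\mathbb P(s_0^{\Lambda,+}=-1)\le1/4$ for every cube $\Lambda\ni0$. Indeed, the map $(\xi,w)\mapsto-(\xi,w)$ exchanges the two extreme equilibria.

We prove this bound on a large torus containing $\Lambda$, uniformly in its size. For small $Q$, the matrices $C$ and $\Phi(0)$ are convergent power series in $QL$. The data of (2) therefore converge to those on $\mathbb Z^d$ as the torus grows, and the bound passes to the limit.

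*Step 1: the energy.* Let $J=C^{-1}$, $\hat J=J\Phi(0)$ and $\check J=\Phi(0)J\Phi(0)$. By Theorem 2, the terminal states on the torus have conditional density $e^{-\beta\mathcal E(x,\xi)}/Z(\xi)$, where
$$\mathcal E(x,\xi)=\tfrac12x'Jx-x'\hat J\xi+\tfrac12\xi'\check J\xi-\sum_{i\in\Lambda}|x_i|-\sum_{j\notin\Lambda}x_j.$$
We have $J=j_0I+j_1QL+\cdots$ with $j_0>0$. Also $j_1>0$, because $\kappa\coth\kappa T$ has a positive derivative with respect to $\kappa^2$.

The nonconstant parts of the series $J,\hat J,\check J$ are dominated entrywise by
$$U=\sum_{k\ge1}(KQ)^k(I+W)^k,$$
whose row sums are at most $KQ$. The matrix $(I+W)/2$ is doubly stochastic, and a path from $A$ to $A^c$ must cross the boundary at one of its steps. Hence
$$\sum_{i\in A,\,j\notin A}\big((I+W)^k\big)_{ij}\le k2^k|\partial A|.\tag{11}$$

Suppose that $s_0=-1$. Let $A$ be the cluster of minus choices containing $0$, with its holes filled. Then $A\subset\Lambda$ is a contour set, and $s_is_j=-1$ across each of its $n=|\partial A|$ boundary edges. By (11),
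$$\sum_{i\in A,\,j\notin A}J_{ij}s_is_j\ge\Big(\frac{j_1Q}{2d}-KQ^2\Big)n.\tag{12}$$

*Step 2: flipping the contour set.* Let $S_A$ change the signs of the coordinates in $A$. Let $X_A(x,\xi)$ be the sum of the quadratic terms of $\mathcal E$ that have exactly one index in $A$. Then
$$\mathcal E(S_Ax,S_A\xi)=\mathcal E(x,\xi)-2X_A(x,\xi).$$
Fix a choice profile $s$ with contour set $A$. For $\theta\in[0,2]$, let
$$Z_s(\xi,\theta)=\int_{\{s_ix_i>0,\ i\in\Lambda\}}e^{-\beta(\mathcal E-\theta X_A)}\,dx,$$
and let $\langle\cdot\rangle_\theta$ be the corresponding expectation. The integral converges by diagonal dominance. We have
$$Z_s(\xi,2)=Z_{S_As}(S_A\xi,0),\qquad\partial_\theta\log Z_s=\beta\langle X_A\rangle_\theta.\tag{13}$$

To bound $\langle X_A\rangle_\theta$, put $y_i=s_ix_i$ and $\bar y=1/J_{00}$. Given the other coordinates, $y_i$ is Gaussian with variance $\bar y/\beta$ and mean $\bar y(1+f_i)$, conditioned to be positive if $i\in\Lambda$. Here
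$$|f_i|\le(U|y|)_i+K|\xi_i|+(U|\xi|)_i.$$
A Gaussian variable conditioned to be positive has mean square distance at most its original variance from the positive part of its original mean. Therefore $e_i=\langle(y_i-\bar y)^2\rangle_\theta^{1/2}$ satisfies
$$e\le K\big(\delta\mathbf 1+Ue+|\xi|+U|\xi|\big),\qquad\delta=\beta^{-1/2}+Q.$$
Iterating this inequality gives
$$\epsilon:=e+|\xi|\le K\big(\delta\mathbf 1+R|\xi|\big),$$
where $R=\sum_{k\ge0}(KU)^k$ is symmetric and nonnegative, with row sums at most $2$.

Let $\alpha_i$ be the sum of $U_{ij}$ over the $j$ that lie on the other side of $\partial A$ from $i$. Then $\alpha_i\le KQ$, and $\sum_i\alpha_i\le KQn$ by (11). We have
$$|\langle y_iy_j\rangle_\theta-\bar y^2|\le\bar y(e_i+e_j)+e_ie_j,\qquad\langle|x_i\xi_j|\rangle_\theta\le(\bar y+e_i)|\xi_j|.$$
Together with (12), these bounds give
$$\langle X_A\rangle_\theta\ge\bar y^2\Big(\frac{j_1Q}{2d}-KQ^2\Big)n-K\sum_i\alpha_i(\epsilon_i+\epsilon_i^2).$$

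Let $Y_A=\big(Q^{-1}\sum_i\alpha_i(R|\xi|)_i^2\big)^{1/2}$. For $\delta\le1$, the last sum is at most $KQ(\delta n+\sqrt n\,Y_A+Y_A^2)$. So there are $\delta_0,c_1>0$, depending only on $d,a,M,T$, such that $\langle X_A\rangle_\theta\ge c_1Qn$ whenever $\delta\le\delta_0$ and $Y_A\le\delta_0\sqrt n$.

Integrate (13) over $\theta$, and sum over the profiles $s$ with contour set $A$. Under these two conditions, we obtain
$$\mathbb P(\text{the contour set is }A\mid\xi)\le e^{-2\beta c_1Qn}\,\frac{Z(S_A\xi)}{Z(\xi)}.\tag{14}$$

*Step 3: the initial states.* We claim that, with probability at least $9/10$, every contour set $A\subset\Lambda$ satisfies
$$Y_A\le\delta_0\sqrt{|\partial A|},\qquad\log\frac{Z(S_A\xi)}{Z(\xi)}\le\beta c_1Q|\partial A|.\tag{15}$$
This is trivial if $\nu=0$. Let $d\ge3$ and let $\nu$ be small.

The variable $Y_A$ is a $K$-Lipschitz function of $\xi$, and $\mathbb EY_A\le K\nu\sqrt n$. By Gaussian concentration, the first inequality in (15) fails for a given $A$ with probability at most $e^{-\delta_0^2n/(K\nu^2)}$. For small $\nu$, a union bound makes the total failure probability at most $1/20$.

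For the second inequality, substitute $x=\Phi(0)\xi+G$ in the integral defining $Z$. This shows that $|\partial_{\xi_i}\log Z|\le K\beta$. Let $E$ be the symmetric difference of two sets $A$ and $A'$. Then $\log Z(S_A\xi)-\log Z(S_{A'}\xi)$ has the law of $\log Z(\xi)-\log Z(S_E\xi)$. Given $\xi_{E^c}$, the latter is an odd function of $\xi_E$, with Lipschitz constant $K\beta\sqrt{|E|}$.

By Gaussian concentration, (F2) therefore applies with $b=K\beta\nu$ to the process $\log(Z(S_A\xi)/Z(\xi))$, indexed by $0$ and the vectors $\mathbf 1_A$ with $|\partial A|=n$. By (F1), $\mathbb E\max_f f'\zeta\le Kn$, and we have $\max_f|f|\le n^{3/4}$. Hence, with probability at least $1-2e^{-\tau^2\sqrt n}$,
$$\max_{|\partial A|=n}\log\frac{Z(S_A\xi)}{Z(\xi)}\le K\beta\nu(1+\tau)n.$$
Choose $\tau$ so that the failure probabilities sum over $n$ to at most $1/20$. Then take $\nu\le c_1Q/(K(1+\tau))$. This proves the claim.

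*Step 4: conclusion.* Fix $Q$ small, with $Q\le\delta_0/2$, and take $\beta=M/\sigma^2$ large. By (14) and (15),
$$\mathbb P(s_0^{\Lambda,+}=-1)\le\frac1{10}+\sum_{n\ge1}K^ne^{-\beta c_1Qn}\le\frac14 .$$
This completes the proof. ∎

## Appendix D

### Proof of Proposition 6

By [5, Section IV], the candidate mean paths solve
$$\dot{\bar x}=(a-\Pi_0)\bar x+M\Phi_0\vartheta,\qquad\bar x(0)=m.$$
Such a path is an equilibrium if and only if the best response to it has mean choice $\vartheta$. Apply the computation of Lemma 1 to $\bar x$ with $\lambda=0$, and to $x-\bar x$ with $\lambda=1$. It shows that
$$y=\Phi_1(x-\bar x)+\Phi_0\bar x+\vartheta\int_t^T(\Gamma_0-\Gamma_1)\,dr$$
solves $dy=\Gamma_1c\,dt+\sigma\Phi_1dw$, with $y(0)=y_\vartheta$ and $y(T)=x(T)$.

By Lemma 7 in dimension one, the mean choice is $\mathbb EF'(y_\vartheta)$. So the fixed point condition is $\mathcal L'(\vartheta)=0$. At a fixed point, completing the squares gives the cost as a constant plus
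$$M\,\mathbb E\Big[\tfrac12\int_0^T\big(\Gamma_1(c^2-\vartheta^2)+\Gamma_0\vartheta^2\big)dt-\varphi(x(T))\Big].$$
By (6), this expression equals $M\mathcal L(\vartheta)$.

With $N$ agents, $L$ has the eigenvalue $0$ on constants and $\lambda_N=1-1/N$ on their orthogonal complement. Thus
$$C=C_{\lambda_N}I+\varkappa_N\mathbf 1\mathbf 1'/N,\qquad\varkappa_N=C_0-C_{\lambda_N}.$$
The Gaussian vector in (2) is then the sum of $h$, a vector with independent coordinates, and $\varkappa_N\vartheta\mathbf 1$, where $\vartheta\sim\mathcal N(0,1/(\beta N\varkappa_N))$. After the tilt, $\vartheta$ has a density proportional to $e^{-\beta N\mathcal L_N(\vartheta)}$, with
$$\mathcal L_N(\vartheta)=\tfrac12\varkappa_N\vartheta^2-\frac1N\sum_iF_N(h_i+\varkappa_N\vartheta).$$
Here $F_N$ is $F$ with $C_{\lambda_N}$ in place of $C_1$.

The $F_N$ are uniformly Lipschitz. By the law of large numbers, almost surely, $\mathcal L_N\to\mathcal L$ locally uniformly, with uniform quadratic growth at infinity. Hence $\vartheta$ concentrates at the minimizer of $\mathcal L$. Given $\xi$ and $\vartheta$, the choices are independent, with laws that depend continuously on $h_i+\varkappa_N\vartheta$. A second application of the law of large numbers gives the result. ∎
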